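# Bernstein Polynomial Posteriors: Finite-Sample Concentration and the Posterior of the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bernstein-Dirichlet prior selects a mixture of $k$ known beta densities, with Dirichlet weights and a random order $k$. The existing theory of its posterior assumes independent sampling from a regular density.

We prove an inequality that assumes nothing about how the data were generated. If the prior on $k$ is not too light-tailed then, for every data set of size $n$, the posterior lies within Wasserstein distance $C\sqrt{\log n/n}$ of the empirical distribution function, with sub-Gaussian tails. This rate cannot be improved. We also give a version for the uniform distance. We then show that, uniformly over all data sets, the normalized posterior is approximately a Brownian bridge unless $k$ is small.

Finally, we find the asymptotic behavior of the posterior of $k$. At a Bernstein density it concentrates on the minimizers of an explicit criterion, which need not include the true order. At a density of finite smoothness $k$ grows as an explicit power of $n$, and AIC and BIC underestimate it by a power of $n$.

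## 1 Introduction

The *Bernstein-Dirichlet prior* (Petrone, 1999*a,b*) is a prior on the densities on $[0,1]$. It can be described in three stages:

(a) given $k$ and $w=(w_1,\ldots,w_k)$, the observations are i.i.d. with density
$$b(x)=\sum_{j=1}^k w_j\beta_{j,k}(x),\qquad \beta_{j,k}(x)=k\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j};$$

(b) given $k$, the vector $w$ has the Dirichlet law $\pi_k$ with parameters $\alpha_{j,k}=M\{F_0(\frac jk)-F_0(\frac{j-1}k)\}$, where $M>0$ and $F_0$ is a distribution function (d.f.);

(c) the order $k$ has probability mass function $p$.

We write $B$ for the d.f. of $b$, and $F_n$ for the empirical d.f. of the data $x^n=(x_1,\ldots,x_n)$.

Petrone and Wasserman (2002) proved that the posterior is consistent at continuous densities, and they left two problems open. The first is to replace their asymptotics by an inequality for the posterior around $F_n$, as Diaconis and Freedman (1990) did for the multinomial model, and to find a Gaussian limit for $B$. The second is to describe the posterior of $k$. They expected it to find the true order in a simple example, and they observed numerically that AIC and BIC approximate it poorly.

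In this paper we address both problems. Under the conditions on the prior stated below, we prove the following.

(i) For every $n\ge3$, every data set and every $s\ge\log n$,
$$\pi\left(\|B-F_n\|_1>C\sqrt{s/n}\ \Big|\ x^n\right)\le e^{-s}, \tag{1}$$
where $C$ depends only on the prior. The rate $\sqrt{\log n/n}$ is attained by some data sets. Here $\|B-F_n\|_1=\int_0^1|B-F_n|$ is the Wasserstein distance. A similar bound holds for the uniform distance.

(ii) Given that $k$ is much larger than $\log^3n$, the posterior law of $\sqrt n(B-F_n)$ is approximately that of a Brownian bridge composed with $F_n$, uniformly over all data sets.

(iii) At a Bernstein density, the posterior of $k$ concentrates on the minimizers of an explicit criterion, whatever the tail of $p$. In the $beta(8,8)$ example of Petrone and Wasserman, it finds the true order if $M<240/17$ and misses it if $M>240/17$.

(iv) If the squared Hellinger error of approximation by order $m$ is $m^{-\sigma+o(1)}$, the posterior selects $k=n^{2/(2\sigma+1)+o(1)}$. AIC and BIC select $k\le n^{1/(\sigma+1)+o(1)}$.

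Earlier results for this prior rest on the prior mass of Kullback-Leibler neighborhoods of a true density. See Wu and Ghosal (2008) for consistency, and Ghosal (2001) and Kruijer and van der Vaart (2008) for Hellinger rates, which on Hölder classes are at best $n^{-1/3}$. Chae, De Blasi and Walker (2021) obtain Wasserstein rates for general priors from the same condition, and ask when $n^{-1/2}$ can be reached. Inequalities for arbitrary data are available for the Dirichlet process itself, whose posterior is explicit (Belomestny et al., 2023). Dolera and Regazzini (2019) compare general posteriors with $F_n$, almost surely under the prior. We know of no published inequality like (1) for a Dirichlet mixture prior on densities.

Gaussian limits for a posterior d.f. are known for the Bayesian bootstrap (Lo, 1987) and, at positive Hölder densities, for histogram and wavelet priors (Castillo and Nickl, 2014). Rivoirard and Rousseau (2012) show that a random dimension can destroy such a limit. Chambaz and Rousseau (2008) give conditions for Bayesian order identification, and Rousseau and Szabó (2017) locate smoothing parameters for Gaussian and sieve priors. The dependence of marginal likelihood exponents on the behavior of the prior at a boundary is familiar from Watanabe (2009), Rousseau and Mengersen (2011) and Bochkina and Green (2014).

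Our proof of (1) uses neither tests nor a true density. A posterior draw of order $k$ almost maximizes the likelihood over the Bernstein densities of any higher order, so an EM step in the larger model can hardly move it. This controls $B-F_n$ at all scales finer than $k^{-1/2}$. Conjugacy controls the coarser scales.

Sections 2 and 3 contain the inequalities, and section 4 the Gaussian approximation. The order is studied in sections 5 and 6.

## 2 An inequality around the empirical distribution function

Let $\mathcal B_k$ be the set of Bernstein densities of order $k$, that is, the densities which are nonnegative combinations of $x^{j-1}(1-x)^{k-j}$, $1\le j\le k$. This set is convex and compact, and its elements are bounded by $k$. Also $1\in\mathcal B_k\subset\mathcal B_{k+1}$. We use one symbol for a d.f. and its measure, and write $B\in\mathcal B_k$ when $b\in\mathcal B_k$.

Throughout, $n\ge3$, $p(k)>0$ for all $k$, and for some constant $A$:

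**(A1)** $\sum_j\alpha_{j,k}=M$ and $\alpha_{j,k}\ge(2k)^{-A}$ for all $j,k$.

This holds if $F_0$ is uniform, or any beta d.f. Where indicated we also assume:

**(A2)** $p(k)\ge\exp(-Ak^\nu)$ for all $k$.

Put $Z_k=\int\prod_ib(x_i)\,\pi_k(dw)$ and $Z=\sum_kp(k)Z_k$. All statements refer to data in $[0,1]$ for which the posterior exists, that is, $Z<\infty$. Since $Z_k\le k^n$, this is no restriction when $p$ has moments of all orders. In sections 2 to 4, $C$ is a constant that depends only on the prior and may change from line to line.

**Theorem 1**

*(a) If (A2) holds with $\nu<1$, then (1) holds for all data and all $s\ge\log n$.*

*(b) If $p(k)\ge(2k)^{-Ak}$, as for geometric and Poisson priors, then (1) holds for all data and all $s\ge\log^3n$.*

*(c) For any $p$ and any $\epsilon>0$, $\ \sup_{x^n}\pi(\|B-F_n\|_1>\epsilon\mid x^n)\to0$.*

*(d) For any $p$, there are data sets $x^n$ such that $\pi(\|B-F_n\|_1\ge\frac14\sqrt{\log n/n}\mid x^n)\to1$.*

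In case (a), the predictive d.f. is always within $C\sqrt{\log n/n}$ of $F_n$. For i.i.d. data from $P_0$ we have $E\|F_n-P_0\|_1\le n^{-1/2}$. So the posterior contracts at rate $\sqrt{\log n/n}$ uniformly over all $P_0$ on $[0,1]$, including discrete and singular ones.

The proof uses three auxiliary results. The first is proved in the Appendix. Let
$$r(m)=\min\left\{m,\sqrt{m\log(nm)}\right\}\log(nm).$$

**Theorem 2** *There is $C_0$ such that $Z_m\ge e^{-C_0r(m)}\prod_ib'(x_i)$ for all data, all $m$ and all $b'\in\mathcal B_m$.*

Fix $s\ge\log n$ and define
$$Q(m)=\max_{k\le m}\log\frac1{p(k)}+C_0r(m)+s,\qquad \Omega_s=\Big\{(k,w):\prod_ib(x_i)>e^{-s}Z\Big\}.$$
The function $Q$ is increasing, and Bayes' formula gives $\pi(\Omega_s^c\mid x^n)\le e^{-s}$. Since $Z\ge p(m)Z_m$, on $\Omega_s$ we have
$$\int\log\frac{b'}{b}\,dF_n\le\frac{Q(m)}n\qquad\text{for all } m \text{ and all } b'\in\mathcal B_m. \tag{2}$$

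To use (2), fix $(k,w)$ with all $w_j>0$, which holds almost surely. We define two laws for a sequence $(J,X,\xi_1,\xi_2,\ldots)$.

- Under $\mathsf P$, the label $J$ has law $w$, and $X$ given $J$ has density $\beta_{J,k}$. Given $(J,X)$, the $\xi_i$ are independent Bernoulli variables with mean $X$.
- Under $\hat{\mathsf P}$, $X$ has law $F_n$, and the conditional law of the other variables given $X$ is unchanged. In particular, $J=j$ with conditional probability $w_j\beta_{j,k}(X)/b(X)$.

Write $D\phi=\hat{\mathsf E}\phi-\mathsf E\phi$ for the difference of the two expectations. Let $Y=J/k$ and $U_m=(\xi_1+\cdots+\xi_m)/m$. Given $J=j$, the probability of $X\le v$ under $\mathsf P$ equals the probability that a binomial $(k,v)$ variable is at least $j$. Hoeffding's inequality therefore gives
$$\mathsf P(|Y-X|>u\mid J)\le2e^{-2ku^2},\qquad \mathsf P(|U_m-X|>u\mid X)\le2e^{-2mu^2}. \tag{3}$$
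The second bound also holds under $\hat{\mathsf P}$.

The next result is the ascent inequality of the EM algorithm (Dempster, Laird and Rubin, 1977), applied in a model of higher order.

**Theorem 3** *On $\Omega_s$, every real function $\phi$ of $(J,\xi_1,\ldots,\xi_m)$ satisfies*
$$\hat{\mathsf E}\phi\le\log\mathsf Ee^\phi+Q(k+m)/n .$$
*Equivalently, the Kullback-Leibler divergence of the law of $(J,\xi_1,\ldots,\xi_m)$ under $\hat{\mathsf P}$ from its law under $\mathsf P$ is at most $Q(k+m)/n$.*

**Proof.** With $|\xi|=\xi_1+\cdots+\xi_m$,
$$b(x)\,\mathsf E(e^\phi\mid X=x)=\sum_{j,\xi}e^{\phi(j,\xi)}w_j\beta_{j,k}(x)\,x^{|\xi|}(1-x)^{m-|\xi|}.$$
This function has integral $\mathsf Ee^\phi$, and after normalization it belongs to $\mathcal B_{k+m}$. Insert it in (2) and use $\log\mathsf E(e^\phi\mid X)\ge\mathsf E(\phi\mid X)$. The second statement follows from the variational formula for the divergence. $\diamond$

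Let $G$ and $\hat G$ be the d.f.'s of $Y$ under $\mathsf P$ and $\hat{\mathsf P}$.

**Theorem 4** *For all data,* $\ \pi\big(\|G-\hat G\|_\infty>2\sqrt{s/n}+(M+1)/n\mid x^n\big)\le8ne^{-2s}$.

**Proof.** Augment the posterior with the mixture labels $J_1,\ldots,J_n$ of the observations. Let $H$ be the empirical d.f. of the points $Y_i=J_i/k$.

Given $(k,w)$, the labels are independent and $H$ has mean $\hat G$. Apply Hoeffding's inequality to $H(u)$ and $H(u-)$ at the quantiles of $\hat G$ of levels $i/n$, $0<i<n$. By monotonicity, $\|H-\hat G\|_\infty\le\sqrt{s/n}+1/n$ except with probability $4ne^{-2s}$.

Given $k$ and the labels, $w$ is Dirichlet with parameters $\alpha_{j,k}+\#\{i:J_i=j\}$. So $G(u)$ is a beta variable, possibly degenerate. Its parameters sum to $n+M$, and its mean is within $M/n$ of $H(u)$. A beta variable with parameter sum $N$ is sub-Gaussian with variance proxy $1/\{4(N+1)\}$ (Marchal and Arbel, 2017). Apply this to $G(u)$ and $G(u-)$ at the jumps of $H$, of which there are at most $n$. We obtain $\|G-H\|_\infty\le\sqrt{s/n}+M/n$ except with probability $4ne^{-2s}$. $\diamond$

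**Proof of Theorem 1.** Part (d) is proved in section 5. For the other parts, define
$$\Delta=\|(B-F_n)-(G-\hat G)\|_1=\sup_g|D\{g(X)-g(Y)\}|,$$
where $g$ ranges over the 1-Lipschitz functions; the equality follows by integration by parts. For (a) and (b) it suffices to show that $\Delta\le C\sqrt{s/n}$ on $\Omega_s$. Theorem 4 then gives (1) with $9e^{-s}$ on the right, and we replace $s$ by $3s$. We may assume that $n$ is large.

*Step 1: a chain of resolutions.* Suppose that $\phi$ is a function of $J$ and the first $m'$ Bernoulli variables, and that $\mathsf P(|\phi|>u)\le4e^{-mu^2/2}$ for all $u>0$. Then $\log\mathsf Ee^{t(\phi-\mathsf E\phi)}\le Ct^2/m$ for all real $t$. Applying Theorem 3 to $t\phi$ and optimizing in $t$ gives
$$|D\phi|\le C\sqrt{Q(k+m')/(nm)}. \tag{4}$$
By (3), this applies to $g(U_k)-g(Y)$ with $m'=m=k$. It also applies to $g(U_{2m})-g(U_m)$ with $m'=2m$. Moreover $|D\{g(X)-g(U_m)\}|\le m^{-1/2}$. Put $\eta(m)=\sqrt{Q(3m)/m}$. Summing along the chain $Y,U_k,U_{2k},\ldots,U_{2^Lk},X$, we get for every $L\ge0$
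$$\Delta\le\frac C{\sqrt n}\sum_{l=0}^L\eta(2^lk)+(2^Lk)^{-1/2}. \tag{5}$$

*Step 2: part (a) when $k$ or $s$ is large.* Under (A2) with $\nu<1$,
$$\sum_{l\ge0}\eta(2^lm)\le C\theta(m),\qquad\theta(m)=m^{(\nu-1)/2}+\frac{\log^{3/4}(nm)}{m^{1/4}}+\sqrt{\frac sm}. \tag{6}$$
Let $m_0=(\log n)/20$. For $m\ge m_0$ we have $\theta(m)\le C\sqrt s$. Letting $L\to\infty$ in (5) therefore settles the case $k\ge m_0$.

For $m<m_0$ we have $\eta(m)\le C(\sqrt{\log n}+\sqrt{s/m})$, and (5) contains $O(\log\log n)$ such terms. This settles the case $s\ge\log^2n$.

*Step 3: the rest of part (a).* Let $k<m_0$ and $s<\log^2n$, and choose $m^*=2^Lk\in[m_0,2m_0)$. The link from $Y$ to $U_k$ and the links beyond $U_{m^*}$ contribute at most $C\sqrt{s/n}$, as before. It remains to bound $D\{g(U_{m^*})-g(U_k)\}$.

We claim that if $k\le m\le m^*$ and $T$ is a polynomial of degree at most $m$, then
$$|DT(X)|\le2\|T\|_\infty\sqrt{Q(2m)/n}\le C\|T\|_\infty\sqrt{ms/n}. \tag{7}$$
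Let $\|T\|_\infty=1$. Lagrange interpolation at the points $i/m$ shows that the absolute values of the coefficients of $T$ sum to at most
$$\sum_{i=0}^m\frac{2^mm^m}{i!\,(m-i)!}\le(4e)^m\le n^{1/4}.$$
So for $|t|\le n^{-1/4}$, the polynomial $1+tT$ is a nonnegative combination of $1$, $x^i$ and $1-x^i$, $i\le m$. Each of these is the probability of an event in $m$ tosses of a coin with mean $x$. Hence $b(1+tT)$, once normalized, lies in $\mathcal B_{k+m}$.

Now use (2), with $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$. This gives $t\,DT(X)\le t^2+Q(2m)/n$. Since $Q(2m)\le C\log^2n$, we may take $t=\pm\sqrt{Q(2m)/n}$, which proves (7).

By Jackson's theorem there are polynomials $T_m$ of degree at most $m$ with $\|g-T_m\|_\infty\le C/m$. The polynomial $g_m(x)=\mathsf E(g(U_m)\mid X=x)$ also has degree at most $m$. It satisfies $\|g-g_m\|_\infty\le m^{-1/2}$ and $Dg_m(X)=Dg(U_m)$. Write
$$g_{m^*}-g_k=(g_{m^*}-T_{m^*})+\sum_{l=1}^L(T_{2^lk}-T_{2^{l-1}k})+(T_k-g_k).$$
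By (7), each outer term contributes at most $C\sqrt{s/n}$, and the $l$th middle term at most $C2^{-l/2}\sqrt{s/n}$. This proves (a).

*Step 4: parts (b) and (c).* Let $z=j-1-(k-1)x$. Hoeffding's inequality gives $\beta_{j,k}(x)\le ke^{-2z^2/k}$, and $(j-kx)^2\le2z^2+2$. Hence $\beta_{j,k}(x)\le e^2k\,e^{-k(x-j/k)^2}$, and so
$$\mathsf E\big(e^{k(X-Y)^2}\mid X=x\big)\le e^2k/b(x).$$
Jensen's inequality and (2) with $b'=1$ give $k\hat{\mathsf E}(X-Y)^2\le2+\log k+Q(1)/n$. Together with (3), this shows that
$$\Delta\le\mathsf E|X-Y|+\hat{\mathsf E}|X-Y|\le C\sqrt{\{\log(2k)+s/n\}/k}. \tag{8}$$

For (b), use (8) if $k>n$. If $k\le n$, use (5) with $2^Lk\in[n,2n)$. There are $O(\log n)$ terms, each with $\eta(m)\le C(\sqrt{\log n}+\sqrt{s/m})$. So $\sqrt n\Delta\le C(\log^{3/2}n+\sqrt s)\le C\sqrt s$.

For (c), take $s=\log n$ and fix $K$. If $k>K$, then (8) gives $\Delta\le C\sqrt{\log(2K)/K}$. If $k\le K$, then (5) with $2^Lk\in[K,2K)$ gives $\Delta\le K^{-1/2}+o(1)$, uniformly in the data. Since $K$ is arbitrary, (c) follows from Theorem 4. $\diamond$

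**Remark 1.** Some condition on the tail of $p$ is needed in (a) and (b). Suppose that $p(k)\le\exp(-k^\nu)$ for large $k$, with $\nu>1$. Since $Z_k\le k^n$ and $Z_1=1$, the posterior concentrates on $k\le(Cn\log n)^{1/\nu}$. On $[\frac14,\frac34]$ we have $b\le C\sqrt k$. So if all the data equal $1/2$, then $\|B-F_n\|_1$ is at least of order $(n\log n)^{-1/(2\nu)}$.

**Remark 2.** Full support of the weights does not suffice, even for (c). Take $\alpha_{j,k}=1$, a prior satisfying (A2) with $\nu\le1$, and all $x_i=0$. Then $Z_k=n!\prod_{i=0}^{n-1}k/(k+i)$. Thus $Z_n\ge n!\,2^{-n}$, while $Z_k\le n!\,(2\epsilon)^{n/2-1}$ for $k\le\epsilon n$ and $\epsilon<1/2$. For small $\epsilon$ the posterior therefore concentrates on $k>\epsilon n$. There the predictive density is at least $\epsilon/(1+\epsilon)$ on all of $[0,1]$. Compare the role of bounded total mass in Freedman and Diaconis (1983).

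## 3 The uniform distance

Since $B$ is continuous, a bound on $\|B-F_n\|_\infty$ must depend on how tightly the data cluster. Let $\omega$ be the largest fraction of the data lying in an interval of length $n^{-1/2}$.

**Theorem 5** *If (A2) holds with $\nu=1/2$, then for all data*
$$\pi\left(\|B-F_n\|_\infty>C\omega\log^2n\mid x^n\right)\le1/n .$$

For a sample from any bounded density, $\omega=O(n^{-1/2})$ a.s. So the rate is $n^{-1/2}\log^2n$, with no smoothness assumption.

**Proof.** Take $s=3\log n$ and work on the part of $\Omega_s$ where the bound of Theorem 4 holds. We have $Q(m)\le C\sqrt m\log^{3/2}(nm)$ and $\omega\ge1/(2\sqrt n)$. An interval of length $\delta\ge n^{-1/2}$ has $F_n$-mass at most $2\omega\delta\sqrt n$. Put $\delta_m=\sqrt{\log n/m}$.

Let $\delta=\delta_{\min(k,n)}$ and $E=\{|U_k-Y|>2\delta\}$. By (3), $\mathsf P(E)\le4e^{-2k\delta^2}$. Theorem 3 with $\phi=k\delta^21_E$ gives
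$$\hat{\mathsf P}(E)\le\frac{4e^{-k\delta^2}+Q(2k)/n}{k\delta^2}\le C\delta_n .$$
Hence, under both laws, each of the events $|Y-X|>3\delta$ and $|U_m-X|>\delta_m$ has probability at most $C\delta_n$.

Next, let $\phi$ be a function of $(J,\xi_1,\ldots,\xi_m)$ with $|\phi|\le1$. Let $q$ and $\hat q$ be the two mass functions of this vector. Then $h^2=\sum(\sqrt{\hat q}-\sqrt q)^2$ is at most their Kullback-Leibler divergence, so $h^2\le Q(k+m)/n$. Also $|\hat q-q|\le2\sqrt{\hat q}\,|\sqrt{\hat q}-\sqrt q|+(\sqrt{\hat q}-\sqrt q)^2$. By Cauchy-Schwarz,
$$|D\phi|\le2h(\hat{\mathsf E}\phi^2)^{1/2}+h^2. \tag{9}$$

If $k\ge n$, let $V=Y$. If $k<n$, follow the chain $Y,U_k,U_{2k},\ldots$ up to $V=U_{2^Lk}$, where $2^Lk\in[n,2n)$. For a member $U_m$ of the chain with predecessor $V'$, put $\phi=1\{U_m\le u\}-1\{V'\le u\}$. Then
$$\hat{\mathsf E}\phi^2\le F_n([u-3\delta_m,u+3\delta_m])+C\delta_n\le C\omega\delta_m\sqrt n .$$
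By (9), $|D\phi|\le C\omega\log n+C\sqrt m\,n^{-1}\log^{3/2}n$. Summing over the chain and using Theorem 4, we find in both cases
$$\sup_u|D1\{V\le u\}|\le C\omega\log^2n .$$
Under both laws, $|V-X|\le3\delta_n$ except with probability $C\delta_n$. Therefore
$$F_n(u-6\delta_n)-C\omega\log^2n\le B(u)\le F_n(u+6\delta_n)+C\omega\log^2n .$$
The two shifts change $F_n$ by at most $C\omega\sqrt{\log n}$. $\diamond$

## 4 Gaussian approximation

Let $\mathbb W$ be a standard Brownian bridge. Let $d_{BL}$ be the bounded Lipschitz distance between laws on $L_1[0,1]$.

**Theorem 6** *Suppose that (A2) holds with $\nu<1$.*

*(a) If $K_n/\log^3n\to\infty$, then*
$$\sup_{x^n}\ d_{BL}\Big(\mathcal L\big(\sqrt n(B-F_n)\mid x^n,\ k\ge K_n\big),\ \mathcal L(\mathbb W\circ F_n)\Big)\to0 .$$

*(b) Let the data be i.i.d. from a d.f. $P_0$ such that $\inf_{B\in\mathcal B_m}\|B-P_0\|_1\ge\exp(-m^{1/4})$ for all large $m$. Then a.s. the posterior law of $\sqrt n(B-F_n)$ converges weakly in $L_1$ to the law of $\mathbb W\circ P_0$.*

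**Proof.** (a) The conditioned posterior is the posterior from $p$ restricted to $k\ge K_n$. This restriction increases $p(m)$ for $m\ge K_n$, so (2) still holds for those $m$. Hence Theorem 3, (4) and (5) remain valid.

Take $s=\log n$. Then $\theta_n=\sup_{m\ge K_n}\theta(m)\to0$. On $\Omega_s$, (5) and (6) give $\sqrt n\Delta\le C\theta_n$. Also (3) and (4), with $\phi=|U_k-Y|$, give $\hat{\mathsf E}|X-Y|\le C\theta_n$. In the notation of Theorem 4, the posterior mean $\mu$ of $n^{-1}\sum_i|Y_i-x_i|$ is thus at most $C\theta_n+1/n$.

Given $(k,w)$ the labels are independent, and $\int\mathrm{Var}(1\{Y_i\le u\})\,du\le E|Y_i-x_i|$. Hence $nE\|H-\hat G\|_2^2\le\mu$. So $\sqrt n(B-F_n)$ and $\sqrt n(G-H)$ differ by a term that tends to zero in probability, uniformly in the data.

Given $k$ and the labels, $G$ has the law of $(1-V_0)\sum_iV_i1\{Y_i\le\cdot\}+V_0G'$. Here $G'$ is a random d.f., $V_0$ is $beta(M,n)$, and $(V_1,\ldots,V_n)$ is uniform on the simplex. Put
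$$R=\sum_i(V_i-1/n)1\{x_i\le\cdot\}.$$
We have $\mathrm{Var}(\sum_iV_ic_i)\le n^{-2}\sum_ic_i^2$. Taking $c_i=1\{Y_i\le u\}-1\{x_i\le u\}$ and integrating over $u$ gives
$$\sqrt n\,E\|G-H-R\|_1\le\sqrt\mu+M/\sqrt n .$$
Order the data. Then $\sqrt nR=R_n\circ F_n$, where $R_n(t)=\sqrt n\sum_{i\le nt}(V_i-1/n)$. The law of $R_n$ does not depend on the data. Writing the $V_i$ as normalized exponential variables, Donsker's theorem shows that $R_n$ converges weakly to $\mathbb W$ in the uniform norm. Composition with $F_n$ is 1-Lipschitz from that norm to $L_1$. This proves (a).

(b) Take $K_n=\lceil\log^{7/2}n\rceil$. The distance from $P_0$ to $\mathcal B_{K_n}$ is $n^{-o(1)}$, while $\|F_n-P_0\|_1=O(\sqrt{\log n/n})$ a.s. By Theorem 1(a), $\pi(k<K_n\mid X^n)\to0$ a.s. Now apply (a) and the Glivenko-Cantelli theorem. $\diamond$

The condition in (b) excludes only d.f.'s that are extremely well approximated by polynomials. Suppose that for some integer $l$ and some $\zeta<l$, the $l$th difference of $P_0$ with step $h$ has $L_1$ norm at least $h^\zeta$ for all small $h$. For $B\in\mathcal B_m$ this norm is at most $(2mh)^l$. So $2^l\|B-P_0\|_1\ge h^\zeta-(2mh)^l$, and a suitable $h$ bounds the distance below by a power of $m$. This covers d.f.'s with an atom, or with a jump in some derivative.

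Some condition is necessary. The next section shows that at a Bernstein density the posterior stays in a finite-dimensional set.

## 5 The posterior of $k$ at a Bernstein density

From now on the data $X^n$ are i.i.d. from $P_0$, and constants may depend on $P_0$. If $P_0$ belongs to no $\mathcal B_k$, Theorem 1(c) shows that the posterior of $k$ escapes to infinity. So suppose that $P_0$ has a Bernstein density $f_0$, of minimal order $k_0$.

For $k\ge k_0$, let $w^0$ be the unique weight vector of $f_0$ in $\mathcal B_k$, and let $S_k=\{j:w^0_j>0\}$. Let $a,a'$ be the integers for which $f_0(x)/\{x^{a-1}(1-x)^{a'-1}\}$ is bounded away from zero and infinity. Then $\min S_k=a$ and $\max S_k=k+1-a'$. Define
$$\rho_{j,k}=\max\Big\{\frac12,\ 1-\frac ja,\ 1-\frac{k+1-j}{a'}\Big\},\qquad\lambda_k=\frac{|S_k|-1}2+\sum_{j\notin S_k}\alpha_{j,k}\rho_{j,k}.$$
Since $S_{k+1}=S_k\cup(S_k+1)$, we have $\lambda_k\to\infty$. So the set $\Lambda$ of minimizers of $\lambda_k$ over $k\ge k_0$ is finite and nonempty. Write $\bar Z_k=Z_k/\prod_if_0(X_i)$.

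**Theorem 7** *For each $k\ge k_0$, $\ \log\bar Z_k/\log n\to-\lambda_k$ in probability. Moreover, for any $p$, $\ \pi(k\in\Lambda\mid X^n)\to1$ in probability.*

To avoid a tail condition on $p$, we need a bound that is uniform in $k$.

**Theorem 8** *Let $P_0$ be continuous and $N\ge2$. There are $K$ and $C$ such that $\pi_k(\|B-P_0\|_\infty\le t)\le Ct^{N-1}$ for all $k\ge K$ and $t>0$.*

**Proof.** We may assume that $t$ is small. Divide $[0,1]$ into intervals $I_1,\ldots,I_N$ of $P_0$-probability $1/N$. For large $k$, each contains a point $j/k$. Put
$$v_l=\mathsf P(Y\in I_l),\qquad\Theta_{il}=\mathsf P(X\in I_i\mid Y\in I_l),$$
so that $(\Theta v)_i=B(I_i)$. The matrix $\Theta$ depends only on the relative weights within the intervals. Under $\pi_k$ it is therefore independent of $v$, which is Dirichlet with total mass $M$.

Suppose that $\|B-P_0\|_\infty\le t$. If $X$ and $Y$ lie in different intervals, then either $|X-Y|>\epsilon$ or $X$ is within $\epsilon$ of an endpoint. Choose $\epsilon$ small, then $K$ large and $t$ small. By (3), this event has $\mathsf P$-probability at most $1/(8N)$. It follows that $v_l\ge1/(2N)$ and $\Theta_{ll}\ge3/4$ for every $l$.

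Thus $\Theta$ is within $1/2$ of the identity in the $\ell_1$ operator norm, and $\|\Theta^{-1}\|\le2$. So $v$ lies within $\ell_1$ distance $4Nt$ of $\Theta^{-1}(1/N,\ldots,1/N)$. On the set $\{\min_l v_l\ge1/(2N)\}$ the density of $v$ is at most $\Gamma(M)(4N)^N$, because $\Gamma>1/2$ on $(0,\infty)$. Conditioning on $\Theta$ gives the result. $\diamond$

**Proof of Theorem 7.** Fix $k\ge k_0$ and write $\rho_j=\rho_{j,k}$. Note that $\rho_j=1/2$ for $j\in S_k$. Let
$$R(c)=\{w:|w_j-w_j^0|\le cn^{-\rho_j}\text{ for all }j\}.$$
Eliminate one coordinate in $S_k$. Near $w^0$, the Dirichlet density of the others is of the exact order of $\prod_{j\notin S_k}w_j^{\alpha_{j,k}-1}$. Hence
$$\pi_k(R(c))=n^{-\lambda_k+o(1)}\qquad\text{when $c$ is any fixed power of }\log n. \tag{10}$$

*Lower bound.* Take $c=1/\log n$ and $w\in R(c)$. Then $b\ge f_0/2$ for large $n$, and $b\ge w_j\beta_{j,k}$ for each $j$. The squared Hellinger distance satisfies
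$$d_H^2(f_0,b)=\int(\sqrt{f_0}-\sqrt b)^2\le k\sum_j(w_j-w_j^0)^2\int\beta_{j,k}^2/b .$$
For $j\in S_k$ we have $\beta_{j,k}\le Cf_0$, so the $j$th term is at most $Cc^2/n$. For $j\notin S_k$, split $[0,1/2]$ at $\delta=n^{-1/a}$. This half of the integral contributes at most
$$Cw_j\delta^j+Cw_j^2\int_\delta^1x^{2j-a-1}dx\le\frac{Cc}n+\frac{Cc^2\log n}n .$$
The other half is treated in the same way, with $a'$ in place of $a$.

So $nd_H^2(f_0,b)\to0$ uniformly on $R(c)$, and the total variation distance between the product laws $B^n$ and $P_0^n$ tends to zero uniformly there. The prior average of $\prod_i(b/f_0)(X_i)$ over $R(c)$ therefore tends to 1 in probability. By (10), $\bar Z_k\ge n^{-\lambda_k+o(1)}$ with probability tending to one.

*Upper bound.* For any event $E$ determined by $X^n$, Fubini's theorem gives
$$E_0(\bar Z_k1_E)\le\int B^n(E)\,\pi_k(dw). \tag{11}$$
Let $t_n=n^{-1/2}\log n$. Let $\epsilon_n=n^{-1/a}/\log n$ if $a>1$, and $\epsilon_n=0$ if $a=1$. Define $\epsilon_n'$ from $a'$ in the same way. Let $E_n$ be the event that $\|F_n-P_0\|_\infty\le t_n$ and all the observations lie in $[\epsilon_n,1-\epsilon_n']$.

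We use the inequality $P^n(\|F_n-P\|_\infty>t)\le2e^{-2nt^2}$, valid for every d.f. $P$ (Massart, 1990). Together with the behavior of $f_0$ at the endpoints, it shows that $P_0^n(E_n)\to1$. It also shows that $B^n(E_n)\le2e^{-2\log^2n}$ unless $\|B-P_0\|_\infty\le2t_n$. In the latter case $|w_j-w_j^0|\le Ct_n$ for all $j$, by equivalence of norms in finite dimension.

For $j<a$ we also have $B^n(E_n)\le\exp(-nw_j\epsilon_n^j/C)$, and similarly at the right endpoint. So $B^n(E_n)\le2e^{-\log^2n}$ outside $R(\log^{k+3}n)$. By (10) and (11),
$$E_0(\bar Z_k1_{E_n})\le n^{-\lambda_k+o(1)}. \tag{12}$$
Markov's inequality now proves the first statement.

*The other orders.* For $k<k_0$, the set $\mathcal B_k$ is at a positive distance from $P_0$. So $E_0(\bar Z_k1_{E_n})\le2e^{-2\log^2n}$ for large $n$. For any $N\ge2$, Theorem 8 and (11) give $K$ such that
$$E_0\Big(1_{E_n}\sum_{k\ge K}p(k)\bar Z_k\Big)\le C(2t_n)^{N-1}+2e^{-2\log^2n}. \tag{13}$$
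Choose $N$ with $(N-1)/2>\min_k\lambda_k$. Then $\sum_{k\notin\Lambda}p(k)\bar Z_k$ is negligible in probability compared with $\bar Z_{k^*}$, for any $k^*\in\Lambda$. $\diamond$

**Proof of Theorem 1(d).** Take $f_0=1$, so that $a=a'=1$ and $\lambda_k=(k-1)/2$. By (12) and (13), the integral of $\sum_{k\ge2}p(k)Z_k$ over $E_n$ is at most $n^{-1/2+o(1)}$. The complement of $E_n$ has Lebesgue measure at most $2e^{-2\log^2n}$.

By Cramér's moderate deviation theorem, the set where $\bar x\ge\frac12+\frac14\sqrt{\log n/n}$ has measure $n^{-3/8+o(1)}$. It therefore contains data sets with $\sum_{k\ge2}p(k)Z_k\le n^{-1/8+o(1)}$. For these, $\pi(k=1\mid x^n)\to1$. When $k=1$, we have $\|B-F_n\|_1\ge|\bar x-\frac12|$. $\diamond$

We apply Theorem 7, with $F_0$ uniform, to the first two examples of Petrone and Wasserman (2002).

*Example 1.* For the $beta(8,8)$ density, $k_0=15$, $a=a'=8$ and $S_k=\{8,\ldots,k-7\}$. Hence
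$$\lambda_k=\frac{k-15}2+\frac{17M}{2k}.$$
Apart from ties, the posterior selects the smallest $k\ge15$ with $k(k+1)>17M$. This is the true order when $M<240/17$, which confirms their conjecture for the value $M=1$ that they used. For $M=20$ the limit is $k=18$, and for $M=100$ it is $k=41$.

*Example 2.* For the equal mixture of $beta(5,6)$ and $beta(40,10)$, we have $k_0=49$, $a=5$, $a'=6$ and $S_k=\{5,\ldots,k-5\}$. Hence $\lambda_k=(k-10)/2+27M/(5k)$. For $M\le226$ the posterior settles on $k=49$. It neither splits between the orders of the two components nor drifts to infinity.

## 6 Growth of $k$, and comparison with AIC and BIC

Let $h_m=\min_{b\in\mathcal B_m}d_H^2(f_0,b)$. The hybrid estimator of Petrone and Wasserman replaces the posterior of $k$ by the weights
$$\gamma_k\propto e^{-\ell(k-1)}\max_{b\in\mathcal B_k}\prod_ib(X_i),$$
with $\ell=1$ for AIC and $\ell=\frac12\log n$ for BIC.

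**Theorem 9** *Suppose that (A2) holds with $\nu=1/2$, that $f_0$ is bounded, and that $h_m=m^{-\sigma+o(1)}$ for some $\sigma>0$. Then for every $\epsilon>0$, in probability,*
$$\pi\left(\Big|\frac{\log k}{\log n}-\frac2{2\sigma+1}\Big|<\epsilon\ \Big|\ X^n\right)\to1,\qquad\sum_{k>n^{1/(\sigma+1)+\epsilon}}\gamma_k\to0 .$$
*In particular, the total variation distance between the posterior of $k$ and the AIC or BIC weights tends to one.*

**Proof.** Let $\tau=1/(2\sigma+1)$, and take $\epsilon$ small.

*A lower bound on the likelihood.* Let $b_m$ attain $h_m$, and put $b'=(1-1/n)b_m+1/n$. Then $d_H^2(f_0,b')\le h_m+2/n$ and $f_0/b'\le Cn$. We use the inequality
$$\int f_0\log(f_0/b')\le C(1+\log\|f_0/b'\|_\infty)\,d_H^2(f_0,b')$$
(Birgé and Massart, 1998). It shows that $\sum_i\log(f_0/b')(X_i)$ has mean at most $C(nh_m+1)\log n$. Its negative part has mean at most 1. By Markov's inequality, for any sequence $m=m_n$,
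$$\sum_i\log(b'/f_0)(X_i)\ge-(nh_m+1)\log^2n \tag{14}$$
with probability tending to one. Taking $m=\lceil n^{2\tau}\rceil$ and using Theorem 2, we get on this event
$$\sum_kp(k)\bar Z_k\ge\exp(-n^{\tau+o(1)}). \tag{15}$$

*Small orders.* Let $m=\lfloor n^{2\tau-\epsilon}\rfloor$. Under the prior restricted to $k\le m$, every predictive density lies in the convex set $\mathcal B_m$. Its Hellinger affinity with $f_0$ is thus at most $1-h_m/2$. Integrating one observation at a time, as in Walker (2004),
$$E_0\Big(\sum_{k\le m}p(k)\bar Z_k\Big)^{1/2}\le e^{-nh_m/2}=\exp(-n^{\tau+\sigma\epsilon+o(1)}).$$
By (15), these orders have negligible posterior mass.

*Large orders.* Let $k\ge n^{2\tau+\epsilon}$, and divide $[0,1]$ into $N=\lceil n^{\tau+\epsilon/3}\rceil$ equal cells. Let $E$ be the event that no cell holds more than $2\|f_0\|_\infty n/N$ observations. By Chernoff's bound, $P_0^n(E)\to1$. Put $c=1/(13\|f_0\|_\infty)$.

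Now generate labels and observations from the prior, given $k$. On $E$, any $3cN$ cells hold fewer than $n/2$ observations. So on $E$, either there are at least $l=\lceil cN\rceil$ distinct labels, or at least $n/2$ observations satisfy $|X_i-J_i/k|>1/N$.

The $i$th label is new with conditional probability at most $M/(M+i-1)$. So the first case has probability at most $(C\log n)^l/l!$. By (3), the second has probability at most $2^n(2e^{-2k/N^2})^{n/2}$. For large $n$ both are at most $e^{-N}$, uniformly in $k$. Hence (11) gives $E_0(\bar Z_k1_E)\le2e^{-N}$. By (15), these orders also have negligible posterior mass.

*AIC and BIC.* Since $E_0\bar Z_k\le1$, with probability at least $1-2/n$ we have $\bar Z_k\le nk^2$ for all $k$. Let $K=n^{1/(\sigma+1)+\epsilon}$. By Theorem 2, for large $n$ and all $k>K$,
$$\max_{b\in\mathcal B_k}\sum_i\log(b/f_0)(X_i)\le\log(nk^2)+C_0r(k)\le k/2 .$$
Divide the unnormalized weights by $\prod_if_0(X_i)$. Those with $k>K$ then sum to at most $Ce^{-K/2}$. By (14), the weight of the order $\lceil n^{1/(\sigma+1)}\rceil$ is at least $\exp(-n^{1/(\sigma+1)+o(1)})$. This proves the second statement. $\diamond$

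For example, a non-uniform step density has $\sigma=1/2$. The usual Bernstein approximation has $L_1$ error $O(m^{-1/2})$, which bounds $h_m$ above. For the lower bound, consider the two intervals of length $m^{-1/2-\epsilon}$ on either side of a jump. Every $\beta_{j,m}$, and hence every mixture, gives them the same mass up to a factor $1+o(1)$ and an error $O(m^{-2})$, whereas $P_0$ does not. So here the posterior uses $k=n^{1+o(1)}$, while AIC and BIC use at most $n^{2/3+o(1)}$.

## 7 Final remarks

The two problems we have studied are linked. The posterior always stays near the empirical d.f. By Theorem 6, its first-order behavior can differ from that of the Bayesian bootstrap only when it gives weight to orders $k=O(\log^3n)$. Theorem 7 shows that this happens at every Bernstein density, and Theorem 9 that it does not happen at densities of finite smoothness.

Some points remain open. We do not claim that the powers of $\log n$ in Theorem 1(b), Theorem 5 and Theorem 6 are the best possible. When $\Lambda$ has several elements, Theorem 7 does not say how the posterior divides its mass among them.

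The proof of Theorem 3 uses only that multiplying a mixture by the likelihood of auxiliary observations gives a mixture of the same family and of higher order. Other conjugate families share this property, so similar inequalities may hold on other sample spaces.

## APPENDIX

**Proof of Theorem 2.** We reduce the number of mixture components by matching moments. This device was used by Ghosal and van der Vaart (2007) for normal mixtures and by Rousseau (2010) for beta mixtures.

Let $\psi_l$ be the orthonormal Legendre polynomials on $[0,1]$, so that $|\psi_l|\le\sqrt{2l+1}$. Derriennic (1981) showed that for $l<m$, $\psi_l$ is an eigenfunction of the operator $f\mapsto m^{-1}\sum_j\beta_{j,m}\int\beta_{j,m}f$, with eigenvalue
$$\prod_{i=1}^l\frac{m-i}{m+i}\le e^{-l^2/m}.$$
Thus $\sum_j(\int\beta_{j,m}\psi_l)^2\le me^{-l^2/m}$. Every $b\in\mathcal B_m$ therefore satisfies $|\int b\psi_l|\le\sqrt m\,e^{-l^2/(2m)}$.

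Let $b^*=(1-1/n)b'+1/n$, and let $d=\min\{m-1,\lceil\sqrt{8m\log(nm)}\,\rceil\}$. By Carathéodory's theorem there is $b''\in\mathcal B_m$ with the same coefficients as $b^*$ on $\psi_1,\ldots,\psi_d$, whose weight vector $w''$ has at most $d+1$ nonzero entries. Summing over $d<l<m$ gives
$$\|b''-b^*\|_\infty\le3m^2(nm)^{-4}\le1/(2n).$$

Represent $w\sim\pi_m$ as a normalized vector of independent gamma variables. Merge the coordinates where $w''$ vanishes into one. There remain at most $\min(m,d+2)$ gamma variables, each with shape $\alpha\in[(2m)^{-A},M]$. Each has a target value $v\in[0,1]$, given by $w''$.

Put $\epsilon=1/(4nm^2)$. On $[v+\epsilon/2,v+\epsilon]$ the gamma density is at least $\alpha(\epsilon/2)^M/C$, so this interval has probability at least $(nm)^{-C}$. Hence, with probability at least $(nm)^{-C(d+2)}$, all the variables are within $\epsilon$ of their targets.

On this event $\sum_j|w_j-w_j''|\le2m\epsilon$, so that $\|b-b''\|_\infty\le2m^2\epsilon=1/(2n)$. It follows that $b\ge b^*-1/n=(1-1/n)b'$. Therefore
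$$Z_m\ge\tfrac14(nm)^{-C(d+2)}\prod_ib'(x_i).$$
Since $(d+2)\log(nm)\le Cr(m)$, the proof is complete. $\diamond$
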